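\documentclass{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\cspan}{\overline{\operatorname{span}}\,}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\textsf{A direct route to the saddle-point rectangle:\\
paramonotonicity, total duality,\\ and Chambolle-Pock projections}}
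\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauschke, Moursi, and Singh proved that the saddle points of a composite inclusion with paramonotone, maximally monotone operators form a closed convex rectangle whose sides are the primal and dual solution sets. We prove the full theorem in a few lines from the definitions, with no auxiliary operators, no lemmas, and no second argument for the dual problem. We also show that the conclusion characterizes paramonotonicity. The accompanying results on total duality and on projections are each derived from one identity. The second identity moreover gives the preconditioned projection onto the fixed point set of the Chambolle-Pock operator for an arbitrary continuous linear operator.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\text{$L\colon X\to Y$ is a continuous linear operator between real Hilbert spaces,}
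\end{equation}
and
\begin{equation}
\text{$A\colon X\rightrightarrows X$ and $B\colon Y\rightrightarrows Y$ are maximally monotone.}
\end{equation}
The duality theory of Eckstein and Ferris \cite{EF}, Pennanen \cite{Pennanen}, and Robinson \cite{Robinson} attaches to the triple $(A,L,B)$ the sets of \emph{primal} and \emph{dual solutions}
\begin{equation}
Z:=\menge{x\in X}{0\in Ax+L^*BLx},\qquad
K:=\menge{y\in Y}{0\in B^{-1}y-LA^{-1}(-L^*y)},
\end{equation}
and the set of \emph{saddle points}
\begin{equation}
\bS:=\menge{(x,y)\in X\times Y}{-L^*y\in Ax \text{ and } y\in BLx}.
\end{equation}
A primal solution and a dual solution need not form a saddle point:

\begin{example}[{\cite[page~69]{EF}}]
\label{ex:rot}
Let $R$ be the rotation of $\RR^2$ by $\pi/2$. The triple $(R,\Id,-R)$ has $Z=K=\RR^2$, whereas $\bS=\gra(-R)$.
\end{example}

A monotone operator $C$ is \emph{paramonotone} \cite{CIZ,Iusem} if
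\begin{equation}
\label{e:para}
u_0\in Cx_0,\quad u_1\in Cx_1,\quad \scal{x_0-x_1}{u_0-u_1}=0
\qquad\Rightarrow\qquad u_1\in Cx_0,\quad u_0\in Cx_1.
\end{equation}
The main theorem of Bauschke, Moursi, and Singh \cite[Theorem~5.1 and Corollary~5.3]{BMS}, which we call the \emph{rectangle theorem}, says that for paramonotone $A$ and $B$ the set $\bS$ is the closed convex rectangle $Z\times K$. Our aim is to simplify its proof, and also the proofs of the two other principal results of \cite{BMS}. We do the following:

\begin{itemize}
\item We prove the rectangle theorem directly from the definitions (Theorem~\ref{t:main}), and we give a converse (Proposition~\ref{p:converse}).
\item We read off the total duality theorem \cite[Theorem~6.5]{BMS} from the duality gap (Theorem~\ref{t:td}).
\item We derive the projection formulas of \cite[Section~8]{BMS} by expanding one square (Theorem~\ref{t:proj}). The same expansion removes two hypotheses from the formula for the Chambolle-Pock operator (Theorem~\ref{t:CP}).
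\end{itemize}

For $L=\Id$, the rectangle theorem is due to Bauschke, Bo\c{t}, Hare, and Moursi \cite[Theorem~5.3 and Corollary~5.5]{BBHM}. Closely related arguments, also without a linear operator, were given by Camacho, C\'anovas, Mart\'inez-Legaz, and Parra \cite[Corollary~9 and Lemma~11]{CCMP} and, for parallel sums, by Alwadani \cite[Lemma~3.6]{Alwadani}. All these proofs use a cancellation between two monotonicity inequalities, which goes back to Passty \cite[Lemma~14]{Passty}, and then apply \eqref{e:para}. Ours does too, and we claim no new mechanism for the rectangle theorem. The simplification is that a single cancellation, applied to one primal and one dual solution, makes the surrounding theory unnecessary (Remark~\ref{r:compare}). That $Z$ and $K$ are the coordinate projections of $\bS$ is also known; see, e.g., \cite[Proposition~2.1]{CN}.

Section~\ref{s:main} contains the whole proof of the rectangle theorem, and Section~\ref{s:converse} the converse. Subdifferential operators are treated in Section~\ref{s:td} and projections in Section~\ref{s:proj}.

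Our notation is that of \cite{BC}. Inverses are set-valued, $L^{-*}:=(L^*)^{-1}$, $J_C:=(\Id+C)^{-1}$, and $P_E$ is the projector onto a nonempty closed convex set $E$.

\section{Pairing a primal with a dual solution}
\label{s:main}

\begin{theorem}[rectangle theorem]
\label{t:main}
If $A$ and $B$ are paramonotone, then:
\begin{enumerate}
\item\label{i:rect} $\bS=Z\times K$.
\item\label{i:orth} $\cspan(Z-Z)\perp\cspan(L^*K-L^*K)$ and $\cspan(LZ-LZ)\perp\cspan(K-K)$.
\item\label{i:rec} $Z=(L^{-1}B^{-1}k)\cap A^{-1}(-L^*k)$ for every $k\in K$, and $K=(-L^{-*}Az)\cap(BLz)$ for every $z\in Z$.
\item\label{i:cc} $Z$ and $K$ are closed and convex.
\end{enumerate}
\end{theorem}

\begin{proof}
By definition, $x\in Z$ means that some $y\in BLx$ satisfies $-L^*y\in Ax$, and $y\in K$ means that some $x\in A^{-1}(-L^*y)$ satisfies $Lx\in B^{-1}y$. Thus, for any triple $(A,L,B)$,
\begin{equation}
\label{e:shadow}
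x\in Z\;\Leftrightarrow\;(\exists y)\ (x,y)\in\bS,
\qquad
y\in K\;\Leftrightarrow\;(\exists x)\ (x,y)\in\bS.
\end{equation}

\ref{i:rect}\&\ref{i:orth}: By \eqref{e:shadow}, $\bS\subseteq Z\times K$. Given $(z,k)\in Z\times K$, take any $x,y$ with $(z,y)\in\bS$ and $(x,k)\in\bS$. In the identity
\begin{equation}
\label{e:key}
\scal{z-x}{(-L^*y)-(-L^*k)}+\scal{Lz-Lx}{y-k}=0,
\end{equation}
the two terms are nonnegative because $A$ and $B$ are monotone, so both vanish. Now \eqref{e:para} gives $-L^*k\in Az$ and $k\in BLz$, that is, $(z,k)\in\bS$. This proves \ref{i:rect}. Consequently, every $(x,y)\in Z\times K$ is an admissible choice above, and the vanishing of the two terms gives \ref{i:orth} by bilinearity and continuity.

\ref{i:rec}: The right-hand sides are the sections $\menge{x}{(x,k)\in\bS}$ and $\menge{y}{(z,y)\in\bS}$ of $\bS=Z\times K$.

\ref{i:cc}: By maximality, $(x,y)\in\bS$ if and only if
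\begin{equation}
\scal{x-a}{-L^*y-u}\geq0\quad\text{and}\quad\scal{Lx-b}{y-v}\geq0
\quad\text{for all $(a,u)\in\gra A$, $(b,v)\in\gra B$.}
\end{equation}
These expressions are continuous and affine in $x$ and in $y$ separately, so all sections of $\bS$ are closed and convex. If $\bS\neq\varnothing$, then $Z$ and $K$ are such sections; otherwise both are empty by \eqref{e:shadow}.
\end{proof}

\begin{remark}
\label{r:compare}
Item~\ref{i:rec} is \cite[Theorem~5.1]{BMS}, and the other items are \cite[Corollary~5.3]{BMS}. (The operators $\mathbf{K}$ and $\mathbf{Z}$ in that corollary have $\bS$ and its transpose as their graphs.) The proof in \cite{BMS} first develops the properties of these two operators in Proposition~2.1, Corollary~2.2, Proposition~2.3, and Corollary~3.3. It then compares two primal solutions to show that $\mathbf{K}$ is constant on $Z$, repeats the argument for $\mathbf{Z}$ using the paramonotonicity of $A^{-1}$ and $B^{-1}$, and obtains the rectangle last.

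Above, the rectangle comes first. It is symmetric in the two problems, so both recovery formulas are just its sections, and the orthogonality is a by-product of the same line \eqref{e:key}. No result is quoted, and maximality is used only for \ref{i:cc}.
\end{remark}

\section{Paramonotonicity is needed}
\label{s:converse}

The implication \eqref{e:para} is itself a special case of the identity $\bS=Z\times K$:

\begin{proposition}
\label{p:converse}
Let $Y=X$ and $L=\Id$. Then $A$ is paramonotone if and only if $\bS=Z\times K$ for every paramonotone, maximally monotone $B$. The same is true with $A$ and $B$ interchanged.
\end{proposition}

\begin{proof}
``$\Rightarrow$'': Theorem~\ref{t:main}\ref{i:rect}.

``$\Leftarrow$'': Let $u_0\in Ax_0$ and $u_1\in Ax_1$ satisfy $\scal{x_0-x_1}{u_0-u_1}=0$. Put $V:=\RR(x_1-x_0)$ and $B:=N_{x_0+V}-u_0$. This shifted normal cone operator is maximally monotone, and it is paramonotone because its graph is the product $(x_0+V)\times(-u_0+V^\perp)$. Since $u_0-u_1\in V^\perp$, both $(x_0,-u_0)$ and $(x_1,-u_1)$ lie in $\bS$. As $\bS$ is a product, so do $(x_0,-u_1)$ and $(x_1,-u_0)$. Hence $u_1\in Ax_0$ and $u_0\in Ax_1$.

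Interchanging $A$ and $B$ replaces $\bS$ by its image under $(x,y)\mapsto(x,-y)$, which gives the last assertion.
\end{proof}

\begin{remark}
A characterization of the rectangle property is asked for in \cite[Remark~5.4]{BMS}. Proposition~\ref{p:converse} provides one when the second operator is allowed to vary. It does not do so for a single triple: with $R$ as in Example~\ref{ex:rot}, the triple $(R,\Id,\Id)$ has $\bS=\{(0,0)\}=Z\times K$, although $R$ is not paramonotone.
\end{remark}

\section{Subdifferentials and total duality}
\label{s:td}

In this section, $A=\partial f$ and $B=\partial g$, where $f$ and $g$ are proper, lower semicontinuous, convex functions on $X$ and $Y$. The Fenchel-Rockafellar objectives and optimal values are
\begin{equation}
\varphi(x):=f(x)+g(Lx),\quad \psi(y):=g^*(y)+f^*(-L^*y),\quad
\mu:=\inf\varphi(X),\quad \mu^*:=\inf\psi(Y).
\end{equation}
Neither $\varphi$ nor $\psi$ takes the value $-\infty$. We use the Fenchel-Young inequality: for proper $h$, one has $h(x)+h^*(u)\geq\scal{x}{u}$, with equality exactly when $u\in\partial h(x)$.

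\begin{theorem}[total duality]
\label{t:td}
The set $Z$ is nonempty if and only if $\mu^*=-\mu\in\RR$ and both infima are attained. When this happens, $Z=\argmin\varphi$ and $K=\argmin\psi$.
\end{theorem}

\begin{proof}
Applying Fenchel-Young to each bracket in
\begin{equation}
\label{e:gap}
\varphi(x)+\psi(y)=\big[f(x)+f^*(-L^*y)+\scal{x}{L^*y}\big]+\big[g(Lx)+g^*(y)-\scal{Lx}{y}\big]
\end{equation}
shows that $\varphi(x)+\psi(y)\geq0$, with equality exactly on $\bS$.

``$\Rightarrow$'': By \eqref{e:shadow}, there is $(z,k)\in\bS$. Then $\varphi(z)=-\psi(k)\in\RR$, $\varphi\geq-\psi(k)=\varphi(z)$, and $\psi\geq-\varphi(z)=\psi(k)$.

``$\Leftarrow$'': Here $\varphi(x)+\psi(y)=(\varphi(x)-\mu)+(\psi(y)-\mu^*)$, so $\bS=\argmin\varphi\times\argmin\psi\neq\varnothing$. By \eqref{e:shadow}, $Z=\argmin\varphi\neq\varnothing$ and $K=\argmin\psi$.
\end{proof}

\begin{remark}
Identity \eqref{e:gap} is the classical route to the extremality conditions; see \cite{Rockafellar} and \cite[Theorem~19.1]{BC}. Since it also yields $Z=\argmin\varphi$, the separate subgradient argument of \cite[Proposition~6.1, Theorem~6.2, and Corollary~6.3]{BMS} is not needed for this purpose.
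\end{remark}

\section{Projections from one quadratic identity}
\label{s:proj}

In this section,
\begin{equation}
\text{$A$ and $B$ are paramonotone, and $(z_0,k_0)\in Z\times K$.}
\end{equation}
If $\beta$ is a symmetric bilinear form and $q(w):=\beta(w,w)$, then expanding both sides gives
\begin{equation}
\label{e:square}
\beta(a,b)=0\quad\Rightarrow\quad q(w-a-b)=q(w-a)+q(w-b)-q(w).
\end{equation}

\subsection{Sums of solution sets}

The next theorem comprises \cite[Theorems~8.1 and~8.2]{BMS}, which extend \cite[Section~6]{BBHM}.

\begin{theorem}
\label{t:proj}
For $x\in X$, $\rho\in\RR$, and $D:=-\rho\overline{L^*K}$, we have:
\begin{enumerate}
\item\label{j:sum} $Z+D$ is closed and convex, and $P_{Z+D}(x)=P_Z(x+\rho L^*k_0)+P_D(x-z_0)$.
\item\label{j:res} If $\rho>0$, then $J_{\rho A}P_{Z+D}(x)=P_Z(x+\rho L^*k_0)$.
\item\label{j:Z} If $(Z-z_0)\perp\rho L^*K$, in particular if $K\cap\ker L^*\neq\varnothing$, then $P_Z(x+\rho L^*k_0)=P_Z(x)$.
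\item\label{j:D} If $Z\perp\rho(L^*K-L^*k_0)$, then $P_D(x-z_0)=P_D(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{t:main}, $Z$ and $D$ are nonempty, closed, and convex, and $(Z-Z)\perp(D-D)$. Put $d_0:=-\rho L^*k_0$.

\ref{j:sum}: For $(z,d)\in Z\times D$, apply \eqref{e:square} with $w=x-z_0-d_0$, $a=z-z_0$, and $b=d-d_0$:
\begin{equation}
\|x-z-d\|^2=\|(x-d_0)-z\|^2+\|(x-z_0)-d\|^2-\|x-z_0-d_0\|^2.
\end{equation}
The minimum is attained exactly at $z=P_Z(x-d_0)$ and $d=P_D(x-z_0)$. Thus every point of $X$ has a nearest point in the convex set $Z+D$, which is therefore closed.

\ref{j:res}: Let $z\in Z$. Theorem~\ref{t:main}\ref{i:rect} gives $-L^*K\subseteq Az$, and $Az$ is closed by maximality. So $D\subseteq\rho Az$, that is, $J_{\rho A}(z+d)=z$ for all $d\in D$. Now use \ref{j:sum}.

\ref{j:Z}\&\ref{j:D}: If $v\perp(E-E)$, then $\|x-v-e\|^2-\|x-e\|^2$ does not depend on $e\in E$, so $P_E(x-v)=P_E(x)$. Apply this to $(E,v)=(Z,d_0)$ and to $(E,v)=(D,z_0)$, respectively. Finally, if $K$ meets $\ker L^*$, then $L^*K\subseteq L^*K-L^*K$, which is orthogonal to $Z-z_0$.
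\end{proof}

\subsection{The Chambolle-Pock operator}

Let $\sigma,\tau>0$ satisfy $\sigma\tau\|L\|^2\leq1$. The Chambolle-Pock operator \cite{CP} is
\begin{equation}
\bT(x,y):=\Big(x^+,\,J_{\tau B^{-1}}\big(y+\tau L(2x^+-x)\big)\Big),
\quad\text{where}\quad x^+:=J_{\sigma A}(x-\sigma L^*y).
\end{equation}
The equation $\bT(x,y)=(x,y)$ reads $x-\sigma L^*y\in x+\sigma Ax$ and $y+\tau Lx\in y+\tau B^{-1}y$, so $\Fix\bT=\bS$. In the framework of Bredies, Chenchene, Lorenz, and Naldi \cite{BCLN}, distances are measured by the seminorm
\begin{equation}
\|(u,v)\|_{\bM}^2:=\scal{(u,v)}{\bM(u,v)}=\tfrac1\sigma\|u\|^2-2\scal{Lu}{v}+\tfrac1\tau\|v\|^2,
\qquad
\bM:=\begin{bmatrix}\frac1\sigma\Id&-L^*\\-L&\frac1\tau\Id\end{bmatrix}.
\end{equation}

\begin{theorem}
\label{t:CP}
Every $(x,y)\in X\times Y$ has exactly one $\|\cdot\|_{\bM}$-nearest point in $\Fix\bT$, namely
\begin{equation}
\label{e:Mproj}
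(p,r):=\Big(P_Z\big(x-\sigma L^*(y-k_0)\big),\;P_K\big(y-\tau L(x-z_0)\big)\Big).
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{t:main}, $\Fix\bT=Z\times K$, and for $(z,k)$ in this set the vectors $a:=(z-z_0,0)$ and $b:=(0,k-k_0)$ satisfy $\scal{a}{\bM b}=-\scal{z-z_0}{L^*k-L^*k_0}=0$. Apply \eqref{e:square} with $w=(x-z_0,y-k_0)$ and complete the squares:
\begin{subequations}
\begin{align}
\|(x-z,y-k)\|_{\bM}^2
&=\|(x-z,y-k_0)\|_{\bM}^2+\|(x-z_0,y-k)\|_{\bM}^2-\|w\|_{\bM}^2\\
&=\tfrac1\sigma\|x-\sigma L^*(y-k_0)-z\|^2+\tfrac1\tau\|y-\tau L(x-z_0)-k\|^2+c,
\end{align}
\end{subequations}
where $c$ does not depend on $(z,k)$. Minimize over $z\in Z$ and $k\in K$ separately.
\end{proof}

\begin{remark}
This nearest point was introduced by Bauschke, Moursi, Singh, and Wang \cite[Section~3]{BMSW}, who proved its existence and uniqueness and computed it for normal cone operators of linear subspaces \cite[Section~5]{BMSW}. For paramonotone operators, it is computed in \cite[Corollary~8.6]{BMS} under the hypotheses $\sigma\tau LL^*=\Id$ and $K\cap\ker L^*\neq\varnothing$. Theorem~\ref{t:CP} needs neither hypothesis, and it needs no factorization of $\bM$.

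To recover the formula of \cite{BMS}, assume both hypotheses and choose $k_0\in K\cap\ker L^*$. Then $p=P_Z(x-\sigma L^*y)$. Moreover, $L^*$ is a multiple of an isometry, so $L^*K$ is closed, and $\|(u,v)\|_{\bM}^2=\frac1\sigma\|u-\sigma L^*v\|^2$. Hence $p-\sigma L^*r=P_{Z-\sigma L^*K}(x-\sigma L^*y)$. Since $Lp\in B^{-1}r$, we conclude that
\begin{equation}
r=J_{\tau B^{-1}}(r+\tau Lp)=J_{\tau B^{-1}}\big(2\tau Lp-\tau LP_{Z-\sigma L^*K}(x-\sigma L^*y)\big).
\end{equation}
\end{remark}

\end{document}
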